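# Policy Learning without Realizability: Two, Three, and Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned treatment rules are usually judged against the best member of a simple class, which need not contain the optimal rule. A margin condition alone does not then improve the worst-case regret of $n^{-1/2}$. An option to abstain does, provided that abstaining is paid a bonus. We determine how large a bonus can be *earned from the data*. This gives the minimax rate of ordinary best-in-class regret when treatment effects are Hölder continuous and satisfy a margin condition. The rate is polynomially faster than $n^{-1/2}$, however rough the effects and however many the covariates. Its exponent takes one value for two treatments, a second for three, and a third for four or more. For Lipschitz effects of two covariates and margin exponent one, where welfare maximization and plug-in rules each guarantee $n^{-1/2}$, the three rates are $n^{-9/14}$, $n^{-19/30}$ and $n^{-5/8}$. Our bounds match up to logarithms, jointly in the sample size, the VC dimension and the doubly robust nuisance error.

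## 1 Introduction

Policy learning methods compete with the best rule in a class $\Pi$, such as shallow decision trees. Empirical welfare maximization (EWM) has regret of order $n^{-1/2}$. It is faster under a margin condition if $\Pi$ contains the optimal rule (Kitagawa and Tetenov, 2018). Since $\Pi$ is chosen for its simplicity, this realizability assumption is seldom credible.

Sawarni, Jin, Whitehouse and Syrgkanis (2025) approach the problem through abstention. If a policy may abstain, and then receives the value of a coin flip plus a bonus $p$, they obtain regret $\tilde O(1/(pn))$. They convert this into ordinary regret bounds by estimating the conditional average treatment effect (CATE) on the abstention region. Those bounds need a hard margin and two treatments, and come without lower bounds. This leaves a basic question open: under the usual smoothness and margin conditions, how fast can one match the best policy in a misspecified class?

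We answer this question. The contributions are as follows.

1. In Section 3, we find the minimax regret up to logarithms for every Hölder exponent $\beta\le1$ and every number of treatments $K$ (Theorems 1 and 2). The exponents for $K=2$, $K=3$ and $K\ge4$ are distinct, and all exceed $1/2$. One algorithm attains them without knowing the smoothness or the margin.
2. In Section 3.3, we treat $\beta>1$. The rate for $K\ge4$ is unchanged. So is the rate for $K=2$, provided the covariate law is known or the dimension is moderate. For $K=3$ our bounds no longer match.
3. In Section 4, we determine how much nuisance error is compatible with root-$n$ regret. It is polynomially more than the usual product condition allows. We also improve the CATE-oracle bound of Sawarni et al. to $\tilde O(1/n)$, however slow the polynomial rate of the oracle.

**Related work on abstention.** Abstaining where two near-optimal rules disagree, and then relearning on that region, is due to Bousquet and Zhivotovskiy (2021). Choosing the two rules to be far apart follows Puchkin and Zhivotovskiy (2021), and our doubly robust near-optimal set follows Sawarni et al. Without further structure, a margin condition does not give fast agnostic rates (Lecué, 2007; Ben-David and Urner, 2014).

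The closest result in spirit is that of Ben-David, Hanneke, Mansouri and Shaeiri (2026), for deterministic binary labels and classes whose members differ on finitely many points. There, memorizing a small part of the disagreement set pays for choosing the wrong classifier. Their lower bound hides a weak bias under random labels. Our treatment of $K=2$ uses noisy, nonparametric counterparts of both ideas. The cases $K=3$ and $K\ge4$ rest on mechanisms that have no binary analogue.

**Policy learning.** Root-$n$ regret from observational data was established by Athey and Wager (2021), and for several treatments by Zhou, Athey and Wager (2023). Luedtke and Chambaz (2020) obtain $o_P(n^{-1/2})$ at a fixed distribution, but not uniformly. Girard et al. (2025) obtain fast best-in-class rates under an error-bound condition that excludes distant near-optimal policies. Audibert and Tsybakov (2007) give the minimax rate against the *optimal* rule under smoothness and margin conditions. Pairing a model for the data with a separate benchmark class is called comparative learning by Hu and Peale (2023).

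## 2 Notation and Preliminaries

We observe $4n$ i.i.d. copies of $Z=(X,D,Y)$, with $X\in[0,1]^m$, $D\in\{1,\dots,K\}$ and $Y=Y(D)\in[0,1]$. The factor four only simplifies sample splitting. Write
$$g_o(a,x)=\mathbb E[Y(a)\mid X=x],\qquad p_o(a,x)=\mathbb P(D=a\mid X=x).$$
A *contrast* is a function $g_o(a,\cdot)-g_o(a',\cdot)$. The gap between the two best treatments is
$$\Delta(x)=\max_a\min_{a'\ne a}\{g_o(a,x)-g_o(a',x)\}.$$
Balls $B(x,r)$ are in the supremum norm. Masses $P(\cdot)$, integrals and $\|\cdot\|_2$ refer to the law of $X$.

**Assumption 1 (Data-generating process).** The potential outcomes are independent of $D$ given $X$, and $p_o\ge\kappa>0$.

**Assumption 2 (Effects and covariates).** For some $\alpha,\beta>0$:

- (i) *Smoothness.* For each contrast $\tau$ and each $x$, there is a polynomial $T_x$ of degree less than $\beta$ with $|\tau(x')-T_x(x')|\le L\|x'-x\|_\infty^\beta$ for all $x'$.
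- (ii) *Margin.* $P(\Delta\le t)\le C_0t^\alpha$ for all $t>0$.
- (iii) *Strong density.* $X$ has a density bounded by $1/c_0$, and $P(B(x,r))\ge c_0r^m$ for all $x$ in its support and $r\le1$.

Only contrasts are assumed smooth. The baseline outcome and the propensity may be arbitrarily rough. As in Kitagawa and Tetenov (2018), condition (ii) excludes exact ties.

**Assumption 3 (Policy class complexity).** For each $a$, the sets $\{\pi=a\}$, $\pi\in\Pi$, have VC dimension at most $d$, where $d\ge1$.

**Policy value.** Let $V(\pi)=\mathbb E[Y(\pi(X))]$, and let $\pi^*$ maximize $V$ over $\Pi$. The regret is $\mathrm{Reg}(\pi)=V(\pi^*)-V(\pi)$. It contains no abstention bonus.

The learner may return any randomized policy. Leaving $\Pi$ is necessary for fast rates. For example, let the effect be $c+v$ and $-c+v$ on two separated regions of equal mass, with $v=\pm n^{-1/2}$. Choosing between the two constant policies then costs order $n^{-1/2}$.

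**Pseudo-outcomes.** We are given $\hat g\in[0,1]$ and $\hat p\in[\kappa,1]$, independent of the sample, and a number $\mathrm{Err}$ with
$$\sum_a\big\|(\hat p-p_o)(a,\cdot)\,(\hat g-g_o)(a,\cdot)\big\|_2^2\le \mathrm{Err}^2 .$$
Known propensities correspond to $\mathrm{Err}=0$. Put
$$\Gamma_a=\hat g(a,X)+\frac{\mathbf 1\{D=a\}}{\hat p(a,X)}\big(Y-\hat g(a,X)\big).$$
Then $|\Gamma_a|\le2/\kappa$ and $\mathbb E[\Gamma_a\mid X]=g_o(a,X)+b_a(X)$, where $b_a=(\hat p-p_o)(\hat g-g_o)/\hat p$. Hence $b=\max_a|b_a|$ satisfies $\|b\|_2\le\mathrm{Err}/\kappa$. On a fold of size $n$, let $V_n(\pi)=\mathbb E_n[\Gamma_{\pi(X)}]$, extended linearly to randomized policies.

Finally, set
$$\epsilon=\sqrt{d/n}+\mathrm{Err},\qquad \ell=\log(n/\delta),\qquad \bar\epsilon=\sqrt\ell\,\epsilon ,$$
with $n\ge3$ and $\delta\in(0,1)$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K,m,\kappa,\alpha,\beta,L,C_0,c_0$. We assume the usual measurability of suprema.

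## 3 Policy Learning with an Earned Bonus

Define
$$s=\frac m\beta,\qquad H=n^{-1/(2+s)},\qquad \nu(N)=\min\{\sqrt N,N\},\qquad \psi(u)=u\,\nu(nu^s).$$
Here $H$ is the accuracy with which a contrast can be estimated, and $\psi(H)=1$. For $h\le H$, the *earned bonus* is
$$p_2(h)=h\,\psi(h),\qquad p_3(h)=\phi\,u\,\psi(u)\quad\text{with }\ \phi=\frac hH,\ \ u=h\phi^{1/\alpha}.$$
We work in the range
$$\epsilon\le H^{1+\alpha/2}.\tag{1}$$
Since $\epsilon\ge n^{-1/2}=H^{1+s/2}$, this implies $\alpha\le s$. Define the critical scale $h_K\in(0,H]$ by
$$h_K^{\alpha/2}\,p_K(h_K)=\epsilon\quad(K=2,3),\qquad\qquad h_K=H\quad(K\ge4).\tag{2}$$

We will show that the minimax regret is $\epsilon h_K^{\alpha/2}$, up to logarithms. At the upper end of (1) this equals $H^{1+\alpha}$, the Audibert–Tsybakov rate against the optimal rule. So (1) is the range in which a restricted benchmark can help.

### 3.1 The Learner

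Algorithm 1 abstains between two near-optimal policies and then tries three ways of beating a coin flip on the abstention region. Its constants $C_1,C_2$ depend only on $K,m,\kappa$. We write $\mathrm{clip}$ for projection onto $[-1,1]$.

**Algorithm 1: Abstain, then earn the bonus**

Split the sample into folds $\mathcal D_1,\dots,\mathcal D_4$ of size $n$. Let $\mathcal G$ be the set of powers of two in $[n^{-2},1]$.

1. **EWM.** On $\mathcal D_1$, let $\hat\pi$ maximize $V_n$ over $\Pi$. Write $\rho_n(\pi)=\mathbb E_n\mathbf 1\{\pi\ne\hat\pi\}$.
2. **Select a distant near-optimal policy.** Let $\pi'$ maximize $\rho_n$ over
$$\hat\Pi=\Big\{\pi\in\Pi:\ V_n(\hat\pi)-V_n(\pi)\le C_1\big(\bar\epsilon\sqrt{\rho_n(\pi)}+\bar\epsilon^2\big)\Big\}.$$
3. **Abstain.** Let $A=\{\hat\pi\ne\pi'\}$. For $x\in A$, call $\hat\pi(x)$ and $\pi'(x)$ the *finalists*. Let $\tilde\pi$ follow $\hat\pi$ off $A$ and flip a fair coin between the finalists on $A$.
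4. **Build candidates.** Let $\tilde g_r(a,x)$ be the average of $\Gamma_a$ over the points of $\mathcal D_2$ in $B(x,r)$, or zero if there are none. For all $r,T\in\mathcal G$, modify $\tilde\pi$ on $A$ in each of the following ways.
   - *Plug-in.* Assign $\arg\max_a\tilde g_r(a,x)$.
   - *Third treatment* (if $K=3$). Assign the non-finalist, unless its $\tilde g_r$ is more than $T$ below the finalists' average. In that case keep the coin.
   - *Tilt.* Partition $A$ into cells $Q$ by intersecting the dyadic cubes of side $r$ with the sets $\{\hat\pi=a,\pi'=a'\}$. Let $\hat N_Q$ count the points of $\mathcal D_2$ in $Q$. Let $S_Q$ be the sum of $(\Gamma_a-\Gamma_{a'})/2$ over the points of $\mathcal D_3$ in $Q$. On $Q$, assign $a$ with probability $(1+f_Q)/2$ and $a'$ otherwise, where
$$f_Q=\mathrm{clip}(S_Q/\Lambda_Q),\qquad \Lambda_Q=C_2\sqrt{\ell(\hat N_Q+\ell)}.$$
5. **Validate.** Among $\tilde\pi$ and these candidates, return the policy $\pi_{\rm out}$ with the largest $V_n$ on $\mathcal D_4$.

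**Theorem 1 (Upper bound).** *Let $\beta\le1$, and suppose Assumptions 1–3 and (1) hold. With probability at least $1-\delta$,*
$$\mathrm{Reg}(\pi_{\rm out})\le C\ell^{C}\,\epsilon\,h_K^{\alpha/2}.$$

The proof is in Appendix A. Here is the heuristic behind it. If $A$ has mass $h^\alpha$, the coin flip loses about $\epsilon h^{\alpha/2}$ against $\pi^*$. The margin condition forces gaps of order $h$ on most of $A$. When $h\gg H$, the plug-in rule recovers the loss. When $h\ll H$, these gaps cannot be estimated, and the number of treatments matters.

- **Two treatments.** The finalists differ by $h$. The sign of an effect of size $u$ can still be guessed with advantage $\psi(u)$, so tilting the coin earns $h\psi(h)$ per unit mass.
- **Three treatments.** The finalists may be tied, but then the third treatment is better by $h$. Assigning it succeeds unless it is worse, by an undetectable $H$, on a fraction $\phi=h/H$ of $A$. On that fraction the finalists must differ by $u$, where $u^\alpha=\phi h^\alpha$. Tilting then earns $\phi u\psi(u)$.
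- **Four or more treatments.** The finalists may be tied while one of two other treatments is best. The learner cannot tell which, and a wrong guess can cost more than a right guess gains. Nothing is earned.

### 3.2 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Fix $K\ge2$, $m\ge1$, $\alpha,\beta,L>0$ and $\kappa\le1/(2K)$. Let $C_0$ be large enough and $c_0$ small enough. For all large $n$, and all $d$ and $\mathrm{Err}$ satisfying (1), there is a class $\Pi$ satisfying Assumption 3 such that every learner has*
$$\sup\ \mathbb E[\mathrm{Reg}]\ \ge\ c\,(\log n)^{-(1+\alpha)}\,\epsilon\,h_K^{\alpha/2}.$$
*The supremum is over the distributions and nuisance estimates allowed in Section 2. The bound holds even if the law of $X$ is known. The bound with $d=1$ holds for every class that contains the linear threshold rules between treatments 1 and 2, or the decision trees of depth $m$.*

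The proof is in Appendix B. Theorem 1 with $\delta=1/n$ also bounds expected regret, so the two theorems determine the minimax rate.

**Corollary 3 (Three exponents).** *Let $\beta\le1$ and $\alpha\beta<m$. Let $d$ be fixed and $\mathrm{Err}=O(n^{-1/2})$, with model constants as in Theorem 2. Up to logarithms, the minimax regret over the worst class $\Pi$ is $n^{-1/2-\gamma_K}$. With $k_j=2+\alpha+js/2$,*
$$\gamma_2=\min\Big\{\frac{\alpha}{4+\alpha+s},\ \frac{3\alpha}{2(4+\alpha+2s)}\Big\},$$
$$\gamma_3=\min_{j\in\{1,2\}}\frac{\alpha^2(j+1)/2+\alpha k_j/(2+s)}{\alpha(2k_j-\alpha)+2k_j},\qquad\qquad \gamma_K=\frac{\alpha}{2(2+s)}\quad(K\ge4).$$
*Moreover, $\gamma_2>\gamma_3>\gamma_4>0$. The same rates hold for linear rules and for trees of any fixed depth at least $m$.*

**Remark.** For $K=2$ and $m\le(4+\alpha)\beta$, the critical scale is $h_2\asymp n^{-2\beta/((4+\alpha)\beta+m)}$. As $\alpha\to0$ this becomes the rate for *detecting* a smooth signal (Ingster and Suslina, 2003). For $K\ge4$ the critical scale is the rate for *estimating* one. The second branch of $\gamma_2$ appears when the relevant cells hold less than one observation on average.

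### 3.3 Smoother Effects

Theorem 2 holds for all $\beta$. The upper bound extends as follows.

**Theorem 4.** *Let $\beta>1$, and suppose Assumptions 1–3 and (1) hold. A local polynomial version of Algorithm 1, which may use the model constants, satisfies the bound of Theorem 1 in each of these cases:*

1. *$K\ge4$.*
2. *$K=2$, and either the law of $X$ is known or $nh_2^s\ge C\ell$.*
3. *$K=3$ and the law of $X$ is known, with $p_3(h)$ in (2) replaced by $t\psi(t)$, where $t=h(h/H)^{1/\alpha+1/2}$.*

The proof is in Appendix C. Cases 1 and 2 match Theorem 2.

Suppose $\epsilon\asymp n^{-1/2}$, $\delta=1/n$ and $\alpha\beta<m$. The sample-size condition in case 2 then holds for large $n$ if $m<(4+\alpha)\beta$. The critical scale in case 3 is polynomially smaller than $H$, because $\epsilon$ is polynomially smaller than $H^{1+\alpha/2}$. So with a known covariate law, the three regimes are polynomially separated at every smoothness.

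## 4 Applications

### 4.1 Root-$n$ Regret with Slow Nuisance Estimates

Doubly robust policy learning usually assumes $\mathrm{Err}=O(n^{-1/2})$. Our bounds give the exact requirement on the polynomial scale.

**Corollary 5.** *Let $\beta\le1$ and $2\alpha<s$. Let $d$ be fixed and $\mathrm{Err}=n^{-1/2+\eta}$, with model constants as in Theorem 2. There is $\eta_K>0$ such that the minimax regret is $\tilde O(n^{-1/2})$ if and only if $\eta\le\eta_K$. In particular,*
$$\eta_2=\min\Big\{\frac{\alpha}{4+2\alpha+s},\ \frac{3\alpha}{4(2+\alpha+s)}\Big\},\qquad \eta_K=\frac{\alpha}{2(2+s)}\quad(K\ge4).$$

### 4.2 Fast Rates from a Slow CATE Oracle

We return to the setting of Section 4.1 of Sawarni et al., without Assumption 2. There are two treatments, propensities are known, and the CATE satisfies $|\tau_o|\ge h$. Given $N$ observations conditioned on any covariate region, an oracle returns $\hat\tau$ whose conditional $L_2$ error is at most $c_\delta N^{-\chi}$ with probability $1-\delta$. Their regret bound has terms of order $n^{-2\chi}$ and $n^{-1/2-\chi}$, so it reaches $1/n$ only at $\chi=1/2$.

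**Proposition 6.** *In this setting, let $\chi>0$ and $N_0=\lceil(2c_\delta/h)^{1/\chi}\rceil$. There is a learner that, with probability at least $1-2\delta$, has*
$$\mathrm{Reg}\ \lesssim\ \frac{\ell}{n}\Big(\frac dh+\sqrt{dN_0}\Big).$$

Both results are proved in Appendix D.

## 5 Conclusion

Under a margin condition, any amount of smoothness in the treatment effects gives best-in-class regret below $n^{-1/2}$. The size of the improvement is set by the bonus that can be earned on an abstention region, and this bonus differs for two, three and many treatments.

Two cases with $\beta>1$ remain open: the exact exponent for three treatments, and two treatments with an unknown covariate law in high dimension. We have not optimized logarithmic factors or addressed the computation of Steps 1 and 2.

## Appendix A: Proof of Theorem 1

**Additional notation.** "With high probability" (w.h.p.) means with failure probability at most a small constant times $\delta$. We use a bounded number of such events. Put
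$$\rho=P(A),\qquad W=\bar\epsilon\sqrt\rho+\bar\epsilon^2,\qquad G(\pi)=V(\pi)-V(\tilde\pi).$$
We call $G$ the *gain*. By Cauchy–Schwarz, $\int_Ab\le CW$. On $A$, let
$$\theta(x)=\tfrac12\{g_o(\hat\pi(x),x)-g_o(\pi'(x),x)\}.$$
Let $A_0\subseteq A$ be the set on which a finalist is the optimal treatment. Then $|\theta|\ge\Delta/2$ on $A_0$.

By (1) and (2), $n^{-1/2}\le\epsilon\le h_K^{\alpha/2}$, so $\epsilon h_K^{\alpha/2}\ge1/n$. The theorem is therefore trivial unless $n\ge(C\ell)^C$. We assume this, with $C$ as large as needed. We also take $L\ge1$.

### A.1 The Abstention and Validation Stages

**Lemma 7.** *Under Assumptions 1 and 3, w.h.p. $\mathrm{Reg}(\pi_{\rm out})\le CW-\max_\pi G(\pi)$. The maximum is over $\tilde\pi$ and the candidates.*

*Proof.* We use the following consequence of Theorem 6 of Maurer and Pontil (2009). Suppose a class of functions bounded by $B$ has at most $S$ distinct restrictions to any $2n$ points. Then, with probability $1-\delta$, every $f$ in the class satisfies
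$$|(\mathbb E_n-\mathbb E)f|\le C\sqrt{\frac{\mathbb E_nf^2\,\log(2S/\delta)}n}+\frac{CB\log(2S/\delta)}n .$$

Apply this to $\mathbf 1\{\pi_1\ne\pi_2\}$ and to $\Gamma_{\pi_1(X)}-\Gamma_{\pi_2(X)}$, for $\pi_1,\pi_2\in\Pi$. Sauer's lemma gives $S\le(2n+1)^{2Kd}$. The bias of the second function is at most $2\|b\|_2\sqrt{P(\pi_1\ne\pi_2)}$. So w.h.p., for all $\pi\in\Pi$, each of $\rho_n(\pi)$ and $P(\pi\ne\hat\pi)$ is at most twice the other plus $C\bar\epsilon^2$, and
$$\big|V_n(\hat\pi)-V_n(\pi)-V(\hat\pi)+V(\pi)\big|\le C_1\big(\bar\epsilon\sqrt{\rho_n(\pi)}+\bar\epsilon^2\big).\tag{3}$$
This fixes $C_1$.

By (3), $\pi^*\in\hat\Pi$. Therefore $\rho_n(\pi^*)\le\rho_n(\pi')\le2\rho+C\bar\epsilon^2$. Applying (3) to $\pi^*$ gives $V(\pi^*)-V(\hat\pi)\le CW$. Applying it to $\pi'\in\hat\Pi$ gives $V(\hat\pi)-V(\pi')\le CW$. Since $V(\tilde\pi)=\{V(\hat\pi)+V(\pi')\}/2$, we obtain $\mathrm{Reg}(\tilde\pi)\le CW$.

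Now condition on the first three folds. For each of the $O(\log^2n)$ candidates, $V_n(\pi)-V_n(\tilde\pi)$ is an average of terms bounded by $C\mathbf 1_A$. Its mean is within $2\int_Ab$ of $G(\pi)$. By Bernstein's inequality, w.h.p. every gain is estimated to within $CW$. ∎

From now on we condition on $\mathcal D_1$.

### A.2 The Plug-in and Third-Treatment Rules

**Lemma 8.** *Let $H_1=C\ell H$ with $C$ large enough. W.h.p., some plug-in candidate has*
$$G\ge\tfrac12\int_A\Delta-H_1\rho-CW,\tag{4}$$
*and, if $K=3$, some third-treatment candidate has*
$$G\ge\int_{A\setminus A_0}\Delta-3H_1P(A_0)-CW.\tag{5}$$

*Proof.* Take $r\in\mathcal G$ with $r^\beta\asymp H$, so that $nr^m\asymp H^{-2}\ge C\ell$. Fix $x$ in the support. By the Chernoff and Hoeffding bounds, outside an event of probability $c\delta/n$, the ball $B(x,r)$ holds at least $cH^{-2}$ observations, and every contrast at $x$ is estimated to within $H_1+e(x)$. Here $e(x)=2\,\mathbb E[b(X)\mid X\in B(x,r)]$.

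By Fubini's theorem and Markov's inequality, w.h.p. this accuracy holds outside a set of $x$ of mass $1/n$. That set affects the bounds by at most $C/n\le CW$, so we ignore it. Jensen's inequality and Assumption 2(iii) give $e(x)^2\le Cr^{-m}\int_{B(x,r)}b^2$. Hence $\|e\|_2\le C\|b\|_2$ and $\int_Ae\le CW$.

The finalists are distinct, so the optimal treatment beats their average by at least $\Delta/2$. The plug-in choice is within $H_1+e$ of optimal. This proves (4).

For (5), let $w(x)$ be the advantage of the non-finalist over the finalists' average. It is an average of two contrasts, so it is estimated to within $H_1+e$. Take $T\in\mathcal G\cap[H_1,2H_1]$.

- On $A\setminus A_0$ we have $w\ge\Delta$, and the rule keeps the coin only if $w<e$. The pointwise gain is at least $\Delta-e$.
- On $A_0$, the rule leaves the coin only if $w\ge-3H_1-e$. The pointwise gain is at least $-3H_1-e$.

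Integrating proves (5). ∎

### A.3 The Tilt Rule

**Lemma 9.** *Let $\theta,z,e,\xi$ be real numbers and $\lambda\ge0$, with $|\xi|\le1/8$ and $\lambda|z|\le1/16$. Put $I=\mathbf 1\{\lambda|\theta|\le1/2,\ |e|\le|\theta|/2\}$. Then*
$$\theta\,\mathrm{clip}\big(\lambda(\theta+z+e)+\xi\big)\ \ge\ \tfrac1{16}\min\{|\theta|,\lambda\theta^2\}-\lambda z^2-3|e|+I\theta\xi .$$

*Proof.* If $|e|>|\theta|/2$, the left side is at least $-|\theta|\ge|\theta|/16-3|e|$.

If $I=1$, the argument of clip has absolute value at most $15/16$. The left side is then at least
$$\lambda\theta^2/2+\lambda\theta z+\theta\xi\ \ge\ \lambda\theta^2/4-\lambda z^2+\theta\xi.$$

In the remaining case, the argument has the sign of $\theta$ and absolute value at least $1/4-1/16-1/8=1/16$. ∎

The useful feature is that the noise $\xi$ enters linearly. It therefore averages out across cells, even when it swamps the signal in each one.

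**Lemma 10.** *Suppose $u\le H$, $u^s\ge n^{-3/2}$ and $P(A_0)\ge2C_0(2u)^\alpha$. W.h.p., some tilt candidate has*
$$G\ge c\,\ell^{-3}P(A_0)\,u\,\psi(u)-CW.$$

*Proof.* **Step 1: the gain at a fixed bandwidth.** Let $N_Q=nP(Q)$, $\theta_Q=\mathbb E[\theta(X)\mid X\in Q]$ and $\lambda_Q=N_Q/\Lambda_Q$. There are polynomially many cells, so w.h.p. $\hat N_Q+\ell\asymp N_Q+\ell$ for all $Q$. This gives $\lambda_Q\ge c\,\nu(N_Q)/\ell$.

Condition on $\mathcal D_2$. By Bernstein's inequality, if $C_2$ is large enough, then w.h.p. all the variables $\xi_Q=(S_Q-\mathbb ES_Q)/\Lambda_Q$ satisfy $|\xi_Q|\le1/8$. Also $\mathbb ES_Q=N_Q(\theta_Q+e_Q)$, where $\sum_QP(Q)|e_Q|\le\int_Ab\le CW$.

The gain is $\sum_QP(Q)\theta_Qf_Q$. Apply Lemma 9 to each cell, with $z=0$. The noise terms sum to
$$\sum_QP(Q)I_Q\theta_Q\xi_Q=\frac1n\sum_QI_Q\lambda_Q\theta_Q\,(S_Q-\mathbb ES_Q).$$
The coefficients $I_Q\lambda_Q\theta_Q$ do not depend on $\mathcal D_3$, and are at most $1/2$ in absolute value. So this is the centered average of a fixed function bounded by $C\mathbf 1_A$. By Bernstein's inequality it is at least $-CW$ w.h.p. Thus
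$$G\ge\frac1{16}\sum_QP(Q)\min\{|\theta_Q|,\lambda_Q\theta_Q^2\}-CW.\tag{6}$$

**Step 2: the choice of bandwidth.** By the margin condition, $|\theta|>u$ on at least half of $A_0$. There are $O(\ell)$ dyadic levels between $u$ and $1$. Hence, for some $t\in[u,1]$, the set
$$A_t=\{x\in A_0:\ t<|\theta(x)|\le2t\}$$
has mass at least $cP(A_0)/\ell$. Let $r$ be the largest element of $\mathcal G$ with $Lr^\beta\le t/2$. Since $t^{1/\beta}\ge n^{-3/2}$, it exists and $r^\beta\asymp t$.

Let $\mathcal Q$ be the family of cells that contain a support point $x_Q\in A_t$. On one cell, $\theta$ is half of a single contrast, so $|\theta_Q|\ge t/2\ge u/2$ for $Q\in\mathcal Q$.

The function $\Delta$ is a max–min of contrasts, so it is also $(\beta,L)$-Hölder. Since $\Delta(x_Q)\le4t$, we have $\Delta\le5t$ on $B(x_Q,r)$. These balls have bounded overlap, and each has mass at least $c_0r^m$. The margin condition and $\alpha\le s$ now give
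$$|\mathcal Q|\le Ct^{\alpha-s}\le Cu^{\alpha-s}.$$

The cells of $\mathcal Q$ with $P(Q)\ge P(A_t)/(2|\mathcal Q|)$ have total mass at least $P(A_t)/2$. Each of them has $N_Q\ge cnu^s/\ell$, and so $\lambda_Q\ge c\,\nu(nu^s)/\ell^2$. Because $\psi(u)\le1$, the minimum in (6) is at least $cu\psi(u)/\ell^2$ on each such cell. Summing over them proves the lemma. ∎

### A.4 Completing the Proof

Write $h=h_K$ and $q=\epsilon h^{-\alpha/2}$. By (1) and (2), $q\le h\le1$. Let $M=C_3\ell^{7+\alpha}$, with $C_3$ large.

If $\rho\le Mh^\alpha$, then Lemma 7 and $G(\tilde\pi)=0$ give $\mathrm{Reg}(\pi_{\rm out})\le CW\le C\ell^C\epsilon h^{\alpha/2}$.

Suppose instead that $\rho>Mh^\alpha$. Then $W\le2\sqrt{\ell/M}\,\rho q$. We show that some candidate has
$$G\ge c\,\ell^{-3}\rho q-CW,\tag{7}$$
with $c,C$ independent of $C_3$. Lemma 7 then gives $\mathrm{Reg}(\pi_{\rm out})\le0$ once $C_3$ is large enough. We use that the margin condition implies $\int_E\Delta\ge cP(E)^{1+1/\alpha}$ for every set $E$.

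*Case $K\ge4$.* Here $h=H$. By (4),
$$G\ge\rho H(cM^{1/\alpha}-C\ell)-CW\ge\rho q-CW.$$

*Case $K=2$.* Here $A_0=A$ and $q=h\psi(h)$. Since $n^{-1/2}\le q\le nh^s$, Lemma 10 applies with $u=h$ and gives (7).

*Case $K=3$.* Here $q=\phi u\psi(u)$, with $\phi=h/H$ and $u^\alpha=\phi h^\alpha$. Again $n^{-1/2}\le q\le nu^s$. If $P(A_0)\ge\phi\rho/2$, then $P(A_0)\ge Mu^\alpha/2$, and Lemma 10 gives (7). Otherwise $P(A\setminus A_0)\ge\rho/2$ and $H_1P(A_0)\le C\ell h\rho$. Then (5) gives
$$G\ge\rho h(cM^{1/\alpha}-C\ell)-CW\ge\rho q-CW .\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

We construct a prior on the model and bound the Bayes regret from below.

**Scales.** Let $h=h_K$ and $q=\epsilon h^{-\alpha/2}$. Put $\phi=h/H$ if $K=3$, and $\phi=1$ otherwise. Let $u=h\phi^{1/\alpha}$. Then
$$n^{-1/2}\le q\le u\le h\le H,$$
and $q=\phi u\psi(u)$ when $K\le3$. In all cases $\epsilon^2\le u^\alpha H^2$. Since $\epsilon^2\ge d/n=dH^{2+s}$, it follows that
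$$h^\alpha/H^s\ge d/\phi.\tag{8}$$
Let $\zeta=1/\log n$. A bar denotes multiplication by $\zeta$, as in $\bar h=\zeta h$.

**Covariates.** Choose three powers of two:

- $R_0$ is the smallest with $R_0^m\ge\bar h^\alpha$;
- $R_1$ is the largest with $R_1\le\bar H^{1/\beta}$;
- $R_2$ is the largest with $R_2\le\bar u^{1/\beta}/2$.

The *core* of a cube is the concentric cube of half its side. Tile $[0,R_0]^m$ by *patches* of side $R_1$. Tile the core of each patch by *cells* of side $R_2$. Let $S$ be the union of the cores of the cells.

By (8) and $\alpha\le s$, there are at least $d/\phi$ patches. We may therefore form the following two partitions of them.

- *Blocks:* $d'$ congruent subcubes of $[0,R_0]^m$, where $d'$ is the largest power of $2^m$ not exceeding $d$.
- *Groups:* sets of $J$ patches, where $J$ is the largest power of two not exceeding $1/\phi$.

Let $O=[0,1]^m\setminus[0,2mR_0)^m$, and let $X$ be uniform on $S\cup O$. For large $n$ its density is at most $2$, and $P(S)\asymp\bar h^\alpha$.

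To check Assumption 2(iii), consider a ball of radius $t$ centered in $S$. For $t\le R_2$, it contains a cube of side $t/2$ inside a cell core. For $R_2\le t\le R_1$, it contains at least $c(t/R_2)^m$ whole cells. For $R_1\le t\le4mR_0$, it contains at least $c(t/R_1)^m$ whole patches. For larger $t$, it contains $O\cap[0,t]^m$. Finally, $O$ is a union of boxes with sides at least $1/2$. So the assumption holds with $c_0$ depending only on $m$.

**Outcomes.** Outcomes are Bernoulli with means $g_o(a,\cdot)=1/2+c_1\mu_a$. Draw independent uniform signs, $v$ for each block and $\sigma$ for each cell. On $S$, set $\mu_1=-\mu_2=\vartheta$, with the following definitions.

- *$K=2$.* Let $\vartheta=\bar qv/4+\bar u\sigma$. Call every patch active.
- *$K=3$.* Independently in each group, make one uniformly chosen patch active. On active patches, $\vartheta=\bar qv/4+\bar u\sigma$ and $\mu_3=-4\bar H$. On the others, $\vartheta=\bar qv/4$ and $\mu_3=\bar h$.
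- *$K\ge4$.* Let $\vartheta=\bar qv/4$. Independently on each patch, $(\mu_3,\mu_4)$ is $(\bar H,-4\bar H)$ or $(-4\bar H,\bar H)$ with equal probability. For $a\ge5$, let $\mu_a=-1$ everywhere.

Extend these functions using a fixed smooth bump that equals one on the core of a cube and vanishes near its boundary. Use one bump per cell for $\vartheta$, and one per patch for $\mu_3$ and $\mu_4$. Then add $\sum_i(x_i-R_0)_+^\beta$ to $\mu_1$.

The bump heights are $O(R_2^\beta)$ and $O(R_1^\beta)$, respectively. So for a small constant $c_1$, Assumption 2(i) holds and $|c_1\mu_a|\le1/8$.

**Margin.** On $O$, treatment 1 is optimal and $\Delta(x)\ge c\|x\|_\infty^\beta$. Hence $P(O\cap\{\Delta\le t\})\le Ct^s\le Ct^\alpha$ for $t\le1$.

When $K\le3$, the active part of $S$ has $\Delta\ge c_1\bar u$ and mass $P(S)/J\le C\bar u^\alpha$. The rest of $S$, which is all of it when $K\ge4$, has $\Delta\ge c_1\bar h/2$ and mass at most $C\bar h^\alpha$. So Assumption 2(ii) holds for every draw from the prior.

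**Benchmark.** Let $\pi_v$ assign treatment 2 on the blocks with $v=-1$, and treatment 1 elsewhere. The class $\{\pi_v\}$ satisfies Assumption 3. Only its values on $S\cup O$ matter. For $d'=1$, those values are realized by thresholding $\sum_ix_i$, and also by trees of depth $m$.

The policy $\pi_v$ is optimal on $O$. At each $x\in S$, the prior mean of $\mu_{\pi_v(x)}(x)=v\vartheta(x)$ is $\bar q/4$. Let $\pi_a(x)$ be the probability with which the learned policy assigns $a$ at $x$. It suffices to prove that, uniformly in $x\in S$,
$$\mathbb E\sum_a\pi_a(x)\mu_a(x)\le C\zeta\bar q.\tag{9}$$
Indeed, for large $n$ the Bayes regret is then at least $cP(S)\bar q\asymp\zeta^{1+\alpha}\epsilon h^{\alpha/2}$.

### B.1 The Case $\mathrm{Err}\le\sqrt{d/n}$

Let $p_o=\hat p=1/K$ and $\hat g=1/2$. Suppose two parameter values give means that differ by at most $t$, and only on a set $E$. Let $N_E$ count the observations in $E$. Pinsker's inequality, applied conditionally on the covariates, bounds the total variation distance between the two sample laws by
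$$Ct\,\mathbb E\sqrt{N_E}\le Ct\,\nu(nP(E)).\tag{10}$$

**Treatments 1 and 2.** They contribute $\mathbb E[f\vartheta(x)]$, where $f=\pi_1(x)-\pi_2(x)\in[-1,1]$. Condition on all parameters except one sign. The correlation of $f$ with that sign is at most the total variation distance caused by flipping it. For the block sign, (10) gives
$$\mathbb E[fv]\le C\bar q\sqrt{nP(S)/d'}\le C\zeta\epsilon\sqrt{n/d}\le C\zeta .$$
When $K\le3$, the patch of $x$ is active with probability $1/J\le2\phi$. A cell has mass at most $2u^s$. So the cell sign contributes at most
$$2\phi\cdot\bar u\cdot C\bar u\,\nu(nu^s)\le C\zeta^2\phi u\psi(u)=C\zeta\bar q .$$

**Treatments 3 and 4.** Condition on all signs $v$ and $\sigma$. For a patch $E$, let $\mathcal L_E$ be the likelihood ratio between its two states, computed from the observations in $E$.

Under either state, $\log\mathcal L_E$ is a sum of independent terms bounded by $C\bar H\mathbf 1\{X_i\in E\}$. Its variance and the absolute value of its mean are at most $CnR_1^m\bar H^2\le C\zeta^2$. By Bernstein's inequality,
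$$\mathbb P(|\log\mathcal L_E|>\log2)\le2\exp\big(-c/(\zeta^2+\bar H)\big)\le2e^{-c\log^2n}.$$
There are polynomially many patches. So with probability at least $1-1/n$, every $\mathcal L_E$ lies in $[1/2,2]$. Consider this event.

- If $K=3$, the posterior probability that $E$ is active is $\mathcal L_E/\sum_{E'}\mathcal L_{E'}$, where the sum is over its group. This is at least $1/(4J)\ge\phi/4$. The posterior mean of $\mu_3(x)$ is therefore at most $\bar h-\phi\bar H=0$.
- If $K\ge4$, each state has posterior probability at least $1/3$. The posterior means of $\mu_3(x)$ and $\mu_4(x)$ are therefore negative.

Hence these treatments contribute at most $2\bar H/n\le2\bar q/\sqrt n$. Treatments $a\ge5$ contribute at most zero. This proves (9).

### B.2 The Case $\mathrm{Err}>\sqrt{d/n}$

We hide $v$ behind a rough confounder, a device used by Robins and Ritov (1997) and Jin and Syrgkanis (2024). Let $\iota(x)$ take independent uniform signs on the cubes of a grid. Choose the grid so fine that two observations share a cube with probability at most $n^{-3}$. Set
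$$g_o(a,x)=\tfrac12+c_1\mu_a(x)+\tfrac18\iota(x),\qquad p_o(a,x)=\frac{1+t_a(x)\iota(x)}K .$$
Here $t_1=-t_2=-2c_1\bar qv$ on $S$, and $t_a=0$ otherwise.

Contrasts and regrets are unchanged. Assumption 1 holds for large $n$, since $\iota$ is a function of $x$ and $\kappa\le1/(2K)$. With $\hat p=1/K$ and $\hat g=1/2$, the product error is at most
$$C\bar q\sqrt{P(S)}\le C\zeta\epsilon\le\mathrm{Err}.$$

After averaging over $\iota(x)$, an observation at $x$ has $D$ uniform and
$$\mathbb P(Y=1\mid D=a,X=x)=\tfrac12+c_1\mu_a(x)+t_a(x)/8 .$$
The last term cancels the part of $c_1\mu_a$ that involves $v$. So, up to total variation $n^{-3}$, the sample has the law in B.1 with $\bar qv/4$ deleted from $\vartheta$.

Under that law $\mathbb E[fv]=0$, and the other bounds of B.1 hold unchanged. This proves (9) up to an error $O(n^{-3})$, which is absorbed because $\bar q\ge\zeta n^{-1/2}$. ∎

## Appendix C: Proof of Theorem 4

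We keep the conventions of Appendix A. Let $U$ be the vector of monomials of degree less than $\beta$. Define
$$U_x(x')=U\Big(\frac{x'-x}r\Big)\mathbf 1\{x'\in B(x,r)\},\qquad \Sigma_x=r^{-m}\,\mathbb E[U_x(X)U_x(X)^\top].$$
For a polynomial with unit coefficient vector, the volume of the subset of $[-1,1]^m$ where its absolute value is below $t$ tends to zero with $t$, uniformly over such polynomials. With Assumption 2(iii), this shows that the smallest eigenvalue of $\Sigma_x$ is at least $c$ on the support.

In Algorithm 1, redefine
$$\tilde g_r(a,x)=\mathbb E_n[\mathcal K(x,X)\Gamma_a],\qquad \mathcal K(x,x')=r^{-m}U(0)^\top\Sigma_x^{-1}U_x(x'),$$
computed on $\mathcal D_2$. Let $\tilde\theta_r$ be the resulting estimate of $\theta$. Replace the tilt by $f(x)=\mathrm{clip}(\lambda\tilde\theta_r(x))$, where $\lambda=c_2\,\nu(nr^m)/\ell$ and $c_2$ is small.

**Known covariate law.** The kernel reproduces polynomials of degree less than $\beta$, and $|\mathcal K(x,x')|\le Cr^{-m}\mathbf 1\{x'\in B(x,r)\}$. The error in an estimated contrast splits into smoothing bias $z$, nuisance bias $e$ and centered noise $\xi_0$. These have three properties.

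- (a) The functions $z$ and $e$ are nonrandom, with $|z|\le Cr^\beta$ and $\|e\|_2\le C\bar\epsilon$. The bound on $e$ follows as in Lemma 8.
- (b) Always $|\xi_0|\le Cr^{-m}\le Cn^{2m}$. W.h.p., $|\xi_0|\le C\ell/\nu(nr^m)$ outside a set of mass $n^{-2m-1}$. This follows from Bernstein's inequality at each $x$, Fubini's theorem and Markov's inequality.
- (c) For a fixed $F$ with $|F|\le\mathbf 1_A$, w.h.p. $|\int F\xi_0|\le CW$. Indeed, the integral is a centered average of terms bounded by $C\omega(X_i)$, where $\omega(x')=r^{-m}P(A\cap B(x',r))$. Since $\omega\le C$ and $\mathbb E\omega\le C\rho$, Bernstein's inequality gives the claim.

**Unknown covariate law, with $nr^m\ge C\ell$.** Replace $\Sigma_x$ by its empirical version, using a pseudo-inverse if it is singular. By Bernstein's inequality for the entries, w.h.p. its eigenvalues lie in $[c,C]$ outside a set of $x$ of mass $1/n$. Discard that set, at cost $C/n$. Every remaining ball holds at most $Cnr^m$ observations. Also, w.h.p.,
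$$\mathbb E_nb^2\le C\bar\epsilon^2,\qquad \mathbb E_n\omega\le C(\rho+\ell/n).$$
Condition on the covariates in $\mathcal D_2$. The kernel obeys the same bound as before, and now reproduces polynomials under $\mathbb E_n$. Properties (a)–(c) follow by the same arguments, with each $\Gamma_a$ centered at its conditional mean.

**Gains.** At $r^\beta\asymp H$, properties (a) and (b) give the accuracy used in Lemma 8. So (4) and (5) hold. This proves case 1.

For the tilt, let $r^\beta\le u\le H$. If $c_2$ is small, then $\lambda u\le1$, $\lambda|z|\le1/16$, and $|\lambda\xi_0|\le1/8$ outside the exceptional set in (b). Apply Lemma 9 pointwise with $\xi=\lambda\xi_0$. Apply (c) with $F=I\lambda\theta$, separately on the region of each pair of finalists. By (b), the exceptional set costs at most $C/n$. Therefore
$$G\ge\frac1{16}\int_A\min\{|\theta|,\lambda\theta^2\}-C\lambda r^{2\beta}\rho-CW.$$

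In Section A.4, the tilt is used only when $P(A_0)\ge\phi\rho/2$ and $P(A_0)\ge2C_0(2u)^\alpha$, with $\phi=1$ if $K=2$. Then $|\theta|>u$ on a set of mass at least $\phi\rho/4$. So the first term is at least $c\lambda\rho t^2$, where $t=u\sqrt\phi$.

Choose $r^\beta$ to be a small constant multiple of $t$. The grid contains such an $r$, because $nt^s\ge t\psi(t)=q\ge n^{-1/2}$. We obtain
$$G\ge c\,\ell^{-1}\rho\,t\,\psi(t)-CW.$$
This replaces Lemma 10 in Section A.4. For $K=2$ we have $t=h$, and for $K=3$ we have $t=h(h/H)^{1/\alpha+1/2}$. This proves cases 2 and 3. ∎

## Appendix D: Remaining Proofs

**Proof of Corollary 3.** Here $\epsilon\asymp n^{-1/2}$, and (1) holds for large $n$ because $\alpha<s$. The formula for $K\ge4$ is immediate.

For $K\le3$, equation (2) can be written as
$$\min_{j\in\{1,2\}}n^{j/2}u^{k_j}\asymp n^{-1/2}h^{\alpha/2},$$
with $u=h$ for $K=2$ and $u^\alpha=h^{1+\alpha}/H$ for $K=3$. The solution is the larger of the solutions for $j=1$ and $j=2$. Solving each with $h^{\alpha/2}=n^{-\gamma}$ gives exponents $\gamma_{K,j}$, whose minimum over $j$ is the stated $\gamma_K$.

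In particular, $\gamma_{2,j}=\alpha(j+1)/(4k_j-2\alpha)$, which exceeds $\gamma_4$ for both $j$ because $\alpha<s$. Moreover, $\gamma_{3,j}$ is the average of $\gamma_{2,j}$ and $\gamma_4$ with positive weights $\alpha(2k_j-\alpha)$ and $2k_j$. This gives the strict ordering. The last claim follows from the last sentence of Theorem 2. ∎

**Proof of Corollary 5.** On the range (1), the map $\epsilon\mapsto\epsilon h_K^{\alpha/2}$ is continuous, strictly increasing and piecewise a power. Its largest value $H^{1+\alpha}$ is polynomially larger than $n^{-1/2}$, because $2\alpha<s$.

The map equals $n^{-1/2}$ at $\epsilon=n^{-1/2}h^{-\alpha/2}$. Here $h=H$ for $K\ge4$, and $h$ solves $h^\alpha p_K(h)=n^{-1/2}$ for $K\le3$. Define $\eta_K$ by $n^{-\eta_K}=h^{\alpha/2}$, which gives the stated values. The claim follows from Theorems 1 and 2, since the minimax regret is nondecreasing in $\mathrm{Err}$. ∎

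**Proof of Proposition 6.** Run Algorithm 1 with a single candidate. If $\mathcal D_2$ has at least $N_0$ points in $A$, give the first $N_0$ of them to the oracle and follow the sign of $\hat\tau$ on $A$.

If $n\rho\le C(N_0+\ell)$, Lemma 7 gives
$$\mathrm{Reg}\le CW\le C\big(\bar\epsilon\sqrt{N_0/n}+\bar\epsilon^2\big).$$

Otherwise, w.h.p. there are enough points, and with probability $1-\delta$ the conditional $L_2$ error is at most $h/2$. Wherever the sign is wrong, $|\tau_o|\le(\hat\tau-\tau_o)^2/h$. So the gain is at least
$$\frac\rho2\Big(h-\frac2h\cdot\frac{h^2}4\Big)=\frac{\rho h}4 .$$
Lemma 7 then gives $\mathrm{Reg}\le CW-\rho h/4\le C\bar\epsilon^2/h$. Substituting $\bar\epsilon^2=d\ell/n$ in both cases completes the proof. ∎
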